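\documentclass[11pt,oneside,reqno]{article}

\usepackage[a4paper,width=15cm,height=24cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[breaklinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofheading}[1]{\bigskip\noindent\textbf{#1}\par\medskip}
\newcommand{\restated}[1]{\noindent\emph{Theorem.} #1\par\medskip}

\title{Self-Balancing Sequential Sampling:\\ A Short Proof of Fast Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sequential sampler can spread its selections evenly, and still remain random, by discounting an outcome each time it is drawn. McNulty and Raban proved that the empirical distribution of this self-balancing sampler approaches its target at rate $O(n^{-1})$ in expectation, with explicit dependence on the bias parameters. We give a short proof of their theorem. Jensen's inequality bounds each sampling probability in terms of that outcome's own count, and a single induction then bounds an exponential moment of the count. The argument also yields (i) an explicit constant, equal to $1$ when the sampler starts at its target, (ii) the same bound for any nonincreasing schedule of bias strengths, and (iii) a pathwise rate of $O(\sqrt{\log n}/n)$.
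\end{abstract}

\section{Introduction}

Suppose that outcomes $X_1,X_2,\dots$ are drawn one at a time from $[d]:=\{1,\dots,d\}$, and that the empirical distribution
\[
\mu(n):=\frac1n\sum_{k=1}^n\delta_{X_k}
\]
is required to track a target law $p^*$. Independent draws from $p^*$ leave an error of order $n^{-1/2}$. A fixed schedule can reduce the error to order $n^{-1}$, but it gives away every future selection, which is a serious defect when the selections are inspections or treatment assignments.

The \emph{self-balancing sampler} of \citet{MR} lies between these extremes. Given bias parameters $\beta_1,\dots,\beta_d>0$ and an initial law $p(0)$, it repeats the following for $n=1,2,\dots$
\begin{enumerate}
\item[] Step 1: Draw $X_n$ from $p(n-1)$.
\item[] Step 2: Multiply the probability of $X_n$ by $e^{-\beta_{X_n}}$, and normalize to obtain $p(n)$.
\end{enumerate}
The target is $p_i^*\propto1/\beta_i$. The main convergence theorem of \citet[Theorem~2.6]{MR} states that $\E\|\mu(n)-p^*\|_{\TV}=O(1/n)$ for every $\beta$, and that for $\max_i\beta_i\leq1$,
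\begin{equation}\label{eq:MR}
\E\|\mu(n)-p^*\|_{\TV}\leq
\begin{cases}
\frac Cn\sum_i\beta_i^{-1}&\text{if }p(0)\neq p^*,\\[3pt]
\frac Cn\sum_i\beta_i^{-1/2}&\text{if }p(0)=p^*,
\end{cases}
\end{equation}
with $C$ a function of $p(0)$, $p^*$, $d$ and $\max_i\beta_i/\min_i\beta_i$.

Their proof follows all $d$ counts together through a quadratic potential. Its drift is estimated by interpolating between tilted laws and comparing variances, and a square root is taken to make its increments bounded. The conclusion then comes from a quantitative version of the criterion of \citet{PR}, which they establish by a comparison with a birth--death chain in the increasing convex order.

In this note we prove the whole theorem without any of these steps. The point is that the counts can be studied one at a time. By Jensen's inequality, the normalizing constant of the sampler, written in terms of the centered counts, has a deterministic lower bound. This controls only how far a count can run \emph{ahead} of its target. That is enough, because the total surplus of the counts always equals their total deficit.

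\paragraph*{Related Work.}
Bounding exponential moments by a one-step recursion is a standard method, developed in general form by \citet{Hajek} and applied to balanced allocations by \citet{PTW}, among others. For biased-coin designs with several treatments, \citet{Hu} obtained the rate $O_p(n^{-1})$ from a drift condition. Counting processes that slow down when they get ahead of schedule, as each of our coordinates does, were studied in continuous time by \citet{IW}.

The closest argument we know is that of \citet[Theorem~4.1]{DA}. They consider a softmax rule with one bias parameter $\beta$ shared by all outcomes, which coincides with the self-balancing sampler when $p^*$ and $p(0)$ are uniform. They also use the fact that the centered counts sum to zero to bound the normalizing constant from below, and they also insert this bound into a one-step computation of an exponential moment. Their potential is the exponential of the \emph{largest} centered count. It requires tracking the coordinates near the maximum and arguing separately above and below a threshold. The threshold is at least of order $1/\beta$, so the resulting bound does not reach the scale $\beta^{-1/2}$ in \eqref{eq:MR}. Our proof needs neither the maximum nor the threshold, and our bound on the normalizing constant is an equality when $p(n)=p^*$, which is what makes the smaller scale accessible. The pathwise rate $\sqrt{\log n}/n$ also appears in \citet{DA}, for their dynamics.

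We take two things from \citet{MR}. One is the centering of the counts, together with the constants $c_i$ in \eqref{eq:c}. The other is the idea that an exponential test function cancels the exponential sampling weight, which they use in their treatment of cover times and of time-inhomogeneous biasing. No result from any of these papers is assumed below.

\paragraph*{Outline.}
Section~\ref{sec:definitions} fixes notation. Section~\ref{sec:average} states the main bound and checks that it contains \eqref{eq:MR}. Section~\ref{sec:further} states strengthened forms of the two other convergence-rate theorems of \citet{MR}, which follow from the same induction. All proofs are in Appendix~\ref{app:proofs}, and the proof of the main bound is entirely contained in Appendix~\ref{app:average}.

\section{Basic results}

\subsection{Definitions}\label{sec:definitions}

Fix $\beta\in(0,\infty)^d$ and a probability vector $p(0)$ with positive entries. Let $N_i(n)$ be the number of $k\in\{1,\dots,n\}$ with $X_k=i$, and let $\cF_n:=\sigma(X_1,\dots,X_n)$. The sampler is defined by
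\begin{equation}\label{eq:rule}
\P(X_{n+1}=i\mid\cF_n)=p_i(n):=\frac{p_i(0)e^{-\beta_iN_i(n)}}{\sum_jp_j(0)e^{-\beta_jN_j(n)}}.
\end{equation}
Its \emph{target law} and \emph{mean-centered counts} are
\[
p_i^*:=\frac{\beta_i^{-1}}{\sum_j\beta_j^{-1}},\qquad Y_i(n):=N_i(n)-np_i^*.
\]
Write $x^+:=\max\{x,0\}$. Since $\sum_iY_i(n)=0$, we have
\begin{equation}\label{eq:tv}
\|\mu(n)-p^*\|_{\TV}=\frac1{2n}\sum_i|Y_i(n)|=\frac1n\sum_iY_i(n)^+.
\end{equation}
The mismatch between the initial law and the target is recorded by
\begin{equation}\label{eq:c}
c_i:=\log\frac{p_i(0)}{p_i^*}+\KL(p^*\|p(0)),\qquad\text{where}\quad
\KL(p^*\|p(0)):=\sum_jp_j^*\log\frac{p_j^*}{p_j(0)}.
\end{equation}
These numbers depend only on $p(0)$ and $p^*$, and they all vanish when $p(0)=p^*$.

\subsection{Fast convergence in expectation}\label{sec:average}

One inequality covers all bias parameters and all initial laws. It is proved in Appendix~\ref{app:average}.

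\begin{theorem}[Average-case convergence rate]\label{thm:main}
For every $n\geq1$,
\begin{equation}\label{eq:main}
\E\|\mu(n)-p^*\|_{\TV}\leq\frac1n\sum_{i=1}^d\left(\max\Big\{1,\frac1{\sqrt{\beta_i}}\Big\}+\frac{c_i^+}{\beta_i}\right).
\end{equation}
\end{theorem}

This contains Theorem~2.6 of \citet{MR} in full. The sum does not depend on $n$, so the rate is $O(1/n)$ for every $\beta$. If $\max_i\beta_i\leq1$, then $1\leq\beta_i^{-1/2}\leq\beta_i^{-1}$ for each $i$. Hence \eqref{eq:MR} holds with $C=1+\max_ic_i^+$ when $p(0)\neq p^*$, and with $C=1$ when $p(0)=p^*$. In the second case, the dependence of the constant on $d$ and on $\max_i\beta_i/\min_i\beta_i$ has disappeared.

\subsection{Time-inhomogeneous biasing and pathwise convergence}\label{sec:further}

The next two results are proved in Appendix~\ref{app:further}. For the first, fix $b_1,\dots,b_d>0$ and replace $\beta_i$ in \eqref{eq:rule} by $\beta_i(n):=a(n)b_i$. The target $p_i^*\propto1/b_i$ and the constants $c_i$ do not change with $n$.

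\begin{theorem}[Time-inhomogeneous convergence rate]\label{thm:time}
If $(a(n))_{n\geq0}$ is positive and nonincreasing, then \eqref{eq:main} holds for every $n\geq1$ with $\beta_i(n)$ in place of $\beta_i$.
\end{theorem}

Once $a(n)\max_ib_i\leq1$, the bound is $O(1/(na(n)))$ in general and $O(1/(n\sqrt{a(n)}))$ when $p(0)=p^*$. These are the rates in Theorem~2.7 of \citet{MR}. Their additional hypothesis that $a(n+1)^{-1}-a(n)^{-1}$ be bounded is therefore unnecessary.

We now return to fixed bias parameters.

\begin{theorem}[Pathwise convergence rate]\label{thm:path}
Almost surely,
\[
\limsup_{n\to\infty}\frac n{\sqrt{\log n}}\,\|\mu(n)-p^*\|_{\TV}\leq2\sum_{i=1}^d\frac1{\sqrt{\beta_i}}.
\]
\end{theorem}

This improves the rate $\log n/n$ in Theorem~2.8 of \citet{MR}. It shows that the rate found by \citet{DA} for a common bias parameter also holds for the self-balancing sampler with unequal $\beta_i$.

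\section{Concluding Remarks}

For fixed $\beta$, the proofs use the sampling rule only through the inequality
\[
\P(X_{n+1}=i\mid\cF_n)\leq p_i^*\,e^{c_i-\beta_i(N_i(n)-np_i^*)}.
\]
Theorems~\ref{thm:main} and~\ref{thm:path} therefore hold for any sequential rule, Markovian or not, that satisfies it for some law $p^*$ and some constants $\beta_i>0$ and $c_i$. It would be interesting to know whether the covariate-balancing sampler proposed at the end of \citet{MR} admits a similar reduction to one dimension.

\appendix

\section{Proof Appendix}\label{app:proofs}

Each $Y_i(n)$ takes finitely many values, so all expectations below are finite.

\subsection{Section 2.2 Proofs: Convergence in Expectation}\label{app:average}

\proofheading{Proof of Theorem~\ref{thm:main} (Average-Case Convergence Rate)}
\restated{For every $n\geq1$, we have $n\,\E\|\mu(n)-p^*\|_{\TV}\leq\sum_i\big(\max\{1,\beta_i^{-1/2}\}+c_i^+/\beta_i\big)$.}

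By \eqref{eq:tv}, it suffices to bound each $\E[Y_i(n)^+]$. We do this through an exponential moment.

\begin{lemma}\label{lem:mgf}
Fix $i\in[d]$ and $\lambda\geq\beta_i$, and set
\[
L:=\frac{\lambda+c_i^+}{\beta_i},\qquad W_n:=e^{\lambda(Y_i(n)-L)}.
\]
Then $\E[W_n]\leq1$ for all $n\geq0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mgf}]
The product $\beta_jp_j^*$ does not depend on $j$. Hence $N$ may be replaced by $Y$ in \eqref{eq:rule}, and $\sum_jp_j^*\beta_jY_j(n)=0$. By Jensen's inequality with weights $p_j^*$, the denominator then satisfies
\[
\sum_jp_j(0)e^{-\beta_jY_j(n)}
=\sum_jp_j^*\exp\Big(\log\frac{p_j(0)}{p_j^*}-\beta_jY_j(n)\Big)
\geq e^{-\KL(p^*\|p(0))}.
\]
Consequently,
\begin{equation}\label{eq:dom}
p_i(n)\leq p_i^*\,e^{c_i-\beta_iY_i(n)}\leq p_i^*\,e^{-\lambda}\,W_n^{-\beta_i/\lambda},
\end{equation}
where the second inequality holds because $c_i\leq\beta_iL-\lambda$.

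We now induct on $n$, starting from $W_0=e^{-\lambda L}\leq1$. The increment $Y_i(n+1)-Y_i(n)$ equals $\mathbf 1_{\{X_{n+1}=i\}}-p_i^*$. Using \eqref{eq:dom} and $1-e^{-\lambda}\leq\lambda$, we get
\[
\E[W_{n+1}\mid\cF_n]
=e^{-\lambda p_i^*}\,W_n\big(1+(e^\lambda-1)p_i(n)\big)
\leq e^{-\lambda p_i^*}\big(W_n+\lambda p_i^*\,W_n^{1-\beta_i/\lambda}\big).
\]
Suppose that $\E[W_n]\leq1$. Since $0\leq1-\beta_i/\lambda<1$, Jensen's inequality gives $\E[W_n^{1-\beta_i/\lambda}]\leq1$ as well. Therefore
\[
\E[W_{n+1}]\leq e^{-\lambda p_i^*}(1+\lambda p_i^*)\leq1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:mgf} with $\lambda=\max\{\beta_i,\sqrt{\beta_i}\}$, so that $L$ is the $i$th summand in \eqref{eq:main}. We have
\begin{equation}\label{eq:plus}
Y_i(n)^+\leq L+\frac{W_n-1}\lambda.
\end{equation}
Indeed, the right side is at least $Y_i(n)$ because $e^x-1\geq x$, and it is nonnegative because $L\geq\lambda/\beta_i\geq1/\lambda$. Taking expectations gives $\E[Y_i(n)^+]\leq L$. Summing over $i$ and using \eqref{eq:tv} completes the proof.
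\end{proof}

\subsection{Section 2.3 Proofs: Time-Inhomogeneous and Pathwise Rates}\label{app:further}

\proofheading{Proof of Theorem~\ref{thm:time} (Time-Inhomogeneous Convergence Rate)}
\restated{If $\beta_i(n)=a(n)b_i$ with $a$ positive and nonincreasing, then \eqref{eq:main} holds with $\beta_i(n)$ in place of $\beta_i$.}

\begin{proof}
Fix $i$, and set
\[
\lambda_n:=\max\big\{\beta_i(n),\sqrt{\beta_i(n)}\big\},\qquad
L_n:=\frac{\lambda_n+c_i^+}{\beta_i(n)}=\max\big\{1,\beta_i(n)^{-1/2}\big\}+\frac{c_i^+}{\beta_i(n)}.
\]
Then $\lambda_n$ is nonincreasing and $L_n$ is nondecreasing. We claim that $\E[e^{\lambda_n(Y_i(n)-L_n)}]\leq1$ for all $n$. This holds at $n=0$ because $Y_i(0)=0$. Suppose that it holds at time $n$. The inductive step in Lemma~\ref{lem:mgf} involves only the conditional law $p(n)$ of $X_{n+1}$. It thus applies with parameters $\beta(n)$, $\lambda_n$ and $L_n$, and gives $\E[e^{\lambda_n(Y_i(n+1)-L_n)}]\leq1$. By the monotonicity of both sequences and Jensen's inequality,
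\[
\E\big[e^{\lambda_{n+1}(Y_i(n+1)-L_{n+1})}\big]
\leq\E\big[e^{\lambda_{n+1}(Y_i(n+1)-L_n)}\big]
\leq\Big(\E\big[e^{\lambda_n(Y_i(n+1)-L_n)}\big]\Big)^{\lambda_{n+1}/\lambda_n}\leq1,
\]
which proves the claim. Now \eqref{eq:plus}, with $\lambda_n$ and $L_n$ in place of $\lambda$ and $L$, gives $\E[Y_i(n)^+]\leq L_n$. Sum over $i$ and use \eqref{eq:tv}.
\end{proof}

\proofheading{Proof of Theorem~\ref{thm:path} (Pathwise Convergence Rate)}
\restated{Almost surely, $\limsup_n n(\log n)^{-1/2}\|\mu(n)-p^*\|_{\TV}\leq2\sum_i\beta_i^{-1/2}$.}

\begin{proof}
For $t\geq2$, Lemma~\ref{lem:mgf} applies with $\lambda=\beta_it/2$ and $L=t/2+c_i^+/\beta_i$. Markov's inequality gives
\[
\P\Big(Y_i(n)\geq t+\frac{c_i^+}{\beta_i}\Big)=\P\big(W_n\geq e^{\lambda t/2}\big)\leq e^{-\beta_it^2/4}.
\]
Fix $u>2$ and take $t=u\sqrt{(\log n)/\beta_i}$, which is at least $2$ for large $n$. The bound becomes $n^{-u^2/4}$, which is summable. By the Borel--Cantelli lemma, $\limsup_nY_i(n)^+/\sqrt{\log n}\leq u/\sqrt{\beta_i}$ almost surely. Let $u$ decrease to $2$ along a sequence, sum over $i$, and use \eqref{eq:tv}.
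\end{proof}

\end{document}
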